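# Sparse Poisson Recovery below the Restricted Eigenvalue Threshold: Well-Conditioned Neighborly Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rohban, Motamedvaziri and Saligrama analyze a convex Maximum Likelihood (ML) decoder that estimates a nonnegative $k$-sparse vector in $\mathbb R^p$ from $n$ Poisson counts. Their Restricted Eigenvalue hypothesis cannot hold unless $n\gtrsim k\log(p/k)$. We show that the same decoder works down to $n=O(k)$, with a noise amplification whose logarithm is nearly optimal. Let $L=(k/n)\log(ep/k)\ge1$. For $n\ge C_\varepsilon k$ we construct positive bounded matrices for which the mean squared error, uniformly over all signals, is at most $\exp(O(L^{1+\varepsilon}))$ times the peak Poisson rate. For $n\ge24k^2$ the factor improves to $\exp(O(L))$. For large $L$, no design and no estimator can guarantee a factor below $\exp(\Omega(L))$. With $O(k)$ sensors our exponent is $\log^{1+\varepsilon}(p/k)$, whereas the classical Fourier design has exponent at least of order $k\log(p/k)$. The construction also gives $k$-neighborly polytopes with $p$ vertices in dimension $O(k)$ whose coordinates have only $O(\log^{1+\varepsilon}p)$ bits.

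## I. Introduction

This paper asks how few sensors the ML decoder of [1] needs. The observations are independent counts
$$y_i\sim\mathrm{Poisson}(\lambda_{0,i}+a_i^\top w^\star),\qquad i=1,\dots,n,$$
where the backgrounds $\lambda_{0,i}$ and the rows $a_i^\top$ of the sensing matrix $A$ are known. The signal $w^\star\in\mathbb R_+^p$ has at most $k$ nonzero entries and scale $s=\|w^\star\|_1$.

The authors of [1] lower their sample requirement from order $k^2\log p$ to order $k\log p$ by changing the design. Their approach stops there. The Restricted Eigenvalue (RE) condition, with any positive constant, implies the null space property, which for $k\ge2$ forces $n\gtrsim k\log(p/k)$ [6].

**Sensors versus Scale:** The decoder searches only over nonnegative vectors, so its error has at most $k$ negative entries. Moment-curve matrices with $2k+1$ rows have no such vector in their kernel, but they are exponentially ill-conditioned in $k$. We show that this exponential loss is avoidable. The cost of removing sensors is governed by
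$$L:=\max\Big\{1,\ \frac kn\log\frac{ep}k\Big\}.$$
We obtain error bounds proportional to $\exp(O(L^{1+\varepsilon}))$, with no other dependence on $k$, $n$ or $p$, and a lower bound proportional to $\exp(\Omega(L))$.

Section II sets up the problem, Section III states the results, and Section IV concludes. All proofs are in Section V.

### A. Related Work

Other analyses of sparse Poisson recovery [2]–[5] assume restricted isometry, RE or expansion, and so concern $n\gtrsim k\log(p/k)$. The same is true of the guarantees of Kueng and Jung for nonnegative least squares [9].

Donoho and Tanner [7] identified noiseless nonnegative recovery with neighborliness of the polytope spanned by the columns. Cyclic polytopes achieve it with $2k+1$ rows, whereas Gaussian matrices need a logarithmic factor more [8].

The closest work is that of Zarucha and Jung [10] and of Morgenshtern and Candès [11]. The first proves robust recovery at the minimal number of rows under a *signed kernel condition*, which is the positivity of the constant in Definition 1. The second shows that noise amplification for low-pass Fourier measurements is exponential in the number of clustered spikes. All published designs with $O(k)$ rows that we know to satisfy the signed kernel condition for arbitrary $p/k$ are of Vandermonde or Fourier type.

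Our lower bound is a Poisson counterpart of the exponential blow-up that Verzelen [12] found in Gaussian regression. Our main contribution is the construction. It concerns the convex hull of the columns, so it needs no special-purpose decoder.

We borrow several ideas:

- list recovery by hashing [13];
- sums of squares for neighborly embeddings [14];
- superposition of scales with geometric weights [15];
- heavy-path decomposition [16];
- random embedding of unions of subspaces [17].

### B. Applications

**1. Small sensor arrays:** When the responses can be designed and detectors are expensive, our bounds quantify the extra intensity needed to compensate for fewer detectors.

**2. Polytopes:** The usual integer realization of a $k$-neighborly cyclic polytope uses $\Theta(k\log p)$ bits for its largest coordinates. Corollary 2 removes the factor $k$ at the cost of a factor $\log^\varepsilon p$ and a constant factor in dimension.

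## II. Definitions and Problem Setup

**Problem Definition:** Let $1\le k\le p$, $A\in[0,1]^{n\times p}$, $\lambda_{0,i}\ge0$ and $\lambda_i(w):=\lambda_{0,i}+a_i^\top w$. The signal belongs to
$$\mathcal G:=\{w\ge0:\ \|w\|_0\le k,\ \|w\|_1=s\}.$$
Put $\lambda_{\max}:=\max_i\lambda_{0,i}+s$, and let $a_{\min}$ be the least entry of $A$.

We write $\|\cdot\|$ for Euclidean and operator norms. The constants $C,c$ are absolute, and $C_\varepsilon$ depends only on $\varepsilon$. Their values may change between occurrences.

**Likelihood Function:** The decoder of [1] is
$$\widehat w\in\arg\min_{w\ge0,\ \sum_jw_j\le s}\ \sum_{i=1}^n\big(\lambda_i(w)-y_i\log\lambda_i(w)\big).$$
Our results also hold for its variant with the constraint $\sum_jw_j=s$.

**Definition 1 (One-sided eigenvalue).** Let $\mathcal N_k$ be the set of real vectors with at most $k$ negative entries. Define
$$\gamma_k^+(A):=\min_{0\ne u\in\mathcal N_k}\frac{\|Au\|^2}{n\|u\|^2}.$$

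A vector in $\mathcal N_k$ may have any number of positive entries.

## III. Main Results

### A. Upper Bound on $\ell_2$ Error

**Theorem 1.** *Let $0<\varepsilon\le1$.*

*(i) If $n\ge C_\varepsilon k$, some $A\in[\frac12,1]^{n\times p}$ has $\gamma_k^+(A)\ge\exp(-C_\varepsilon L^{1+\varepsilon})$.*

*(ii) If $n\ge24k^2$, some $A\in[\frac12,1]^{n\times p}$ has $\gamma_k^+(A)\ge\exp(-CL)$.*

*In both cases, for every scale $s$ and all backgrounds,*
$$\sup_{w^\star\in\mathcal G}\mathbb E\|\widehat w-w^\star\|^2\le\frac{16\lambda_{\max}}{\gamma_k^+(A)}.\tag{1}$$

**Linearly Many Sensors:** For $n=\lceil C_\varepsilon k\rceil$ we get $\log(1/\gamma_k^+)=O(\log^{1+\varepsilon}(ep/k))$. For comparison, take the real Fourier design with frequencies at most $n/2$. The vector of alternating binomial coefficients on $2k$ adjacent positions shows that $\gamma_k^+\le(\pi n/p)^{4k-2}$; compare [11].

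**Other Noise Models:** If $y=Aw^\star+e$ with arbitrary $e$, nonnegative least squares has error at most $2\|e\|/\sqrt{n\gamma_k^+(A)}$, by the triangle inequality.

**Brief Proof Outline:** It suffices to confine the error to a list of $2k$ coordinates, because generic rows then control it. Random quadratic measurements do this in case (ii).

For case (i), hashing reduces the problem to $k2^{O(L)}$ columns, which we arrange in trees. We define a long sequence of linear tests on these trees. Once the earlier tests are small, each new output lies near a subspace, and these subspaces have total dimension $O(k)$. With rapidly decreasing weights, all tests can therefore share $O(k)$ rows. Using the resulting matrices recursively as tests brings the exponent down to $1+\varepsilon$.

### B. Sparsity Scaling

**Corollary 1.** *Let $k\ge2$ and $\Gamma\ge e^{C_\varepsilon}$. If*
$$n\ge C_\varepsilon k\Big(1+\frac{\log(ep/k)}{(\log\Gamma)^{1-\varepsilon}}\Big),$$
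*then some $A\in[\frac12,1]^{n\times p}$ has $\gamma_k^+(A)\ge1/\Gamma$. Conversely, every $A\in[0,1]^{n\times p}$ with $\gamma_k^+(A)\ge1/\Gamma$ has $n\ge ck\log(ep/k)/\log\Gamma$.*

A polytope is *$k$-neighborly* if every set of at most $k$ vertices is the vertex set of a face.

**Corollary 2.** *If $n\ge C_\varepsilon k$, there is a $k$-neighborly polytope with $p$ vertices in $\{0,\dots,D\}^n$, where $D\le3\sqrt k\exp(C_\varepsilon L^{1+\varepsilon})$.*

### C. Minimax Mean Squared Error Lower Bound

**Theorem 2.** *Let $n\ge k\ge2$ and $L\ge100$. For any $A\in[0,1]^{n\times p}$, put $\underline\lambda:=\min_i\lambda_{0,i}+a_{\min}s$. Every estimator $\widetilde w$ satisfies*
$$\sup_{w^\star\in\mathcal G}\mathbb E\|\widetilde w-w^\star\|^2\ge\frac1{16}\min\Big\{\frac{s^2}k,\ (k+\underline\lambda)e^{L/4}\Big\}.$$

**Comparison of the Bounds:** Take a constant background and entries in $[\frac12,1]$. All rates are then comparable, as in the minimax analysis of [1], and $\underline\lambda\ge\lambda_{\max}/2$. For large $s$, the best risk over these designs and all estimators lies between
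$$\tfrac1{32}\lambda_{\max}e^{L/4}\qquad\text{and}\qquad16\lambda_{\max}e^{C_\varepsilon L^{1+\varepsilon}},$$
and ML attains the upper bound. For $n\ge24k^2$, both exponents have order $L$.

Theorem 2 also covers matrices with zero entries. For any design, a risk below $s^2/(16k)$ requires $s>ke^{L/8}$.

**Brief Proof Outline:** The information in one count is logarithmic in its signal-to-noise ratio, while the support has entropy of order $nL$. Fano's inequality compares the two.

## IV. Conclusions

The $k\log p$ sample requirement in [1] comes from the RE hypothesis and the choice of design. The decoder itself tolerates $O(k)$ sensors, with a nearly optimal exponent of noise amplification.

Our matrices come from probabilistic existence arguments with large constants, and we make no claim about small instances. We have not determined whether the factor $L^\varepsilon$ in the exponent can be removed when $n\ll k^2$.

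## V. Appendix

### A. Definitions and Cited Facts

In the next definition, $K$ and $J$ are fixed powers of two with $2\le K\le J$. We put $b_r:=2^{K^r}$ and $[b]:=\{1,\dots,b\}$.

**Definition 2 (Sketch).** Index the coordinates by $R\times[b]$, and call each set $\{x\}\times[b]$ a *group*. A matrix $M$ is a *$(k,\Lambda)$-sketch* if every $u$ supported in at most $\lceil k/J\rceil$ groups satisfies $\|Mu\|\le\Lambda\|u\|$, and also satisfies $\|Mu\|\ge\|u\|$ when $u\in\mathcal N_k$.

**Fact 1** (Ball [18]). If $g$ is uniform on $[-1,1]^d$ and $\Pi$ is an orthogonal projection of rank $m$, then $\Pi g$ has density at most $2^{-m/2}\le1$ on the range of $\Pi$. Bounding the volume of a ball gives
$$\Pr(\|\Pi g\|^2\le\xi m)\le(18\xi)^{m/2}.$$

**Fact 2** (Maurey–Pisier [19]). If $\Phi$ is a Lipschitz map into a finite-dimensional normed space and $G,G'$ are independent standard Gaussian vectors, then
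$$\mathbb E\|\Phi(G)-\mathbb E\Phi(G)\|\le\tfrac\pi2\mathbb E\|\Phi'(G)G'\|.$$

**Fact 3** (Latała [20]). For independent standard Gaussians $g_{ij}$,
$$\mathbb E\|(d_{ij}g_{ij})\|\le C\Big(\max_i\|d_{i\cdot}\|+\max_j\|d_{\cdot j}\|+\big(\textstyle\sum_{i,j}d_{ij}^4\big)^{1/4}\Big).$$

### B. Proof of Theorem 1

Inequality (1) is Lemma 1. For each construction we verify the hypotheses of Lemma 2. Fix a $k$-set $S\subseteq[p]$, and let $u$ be nonnegative outside $S$.

*Case (i).* Take $\rho$ from Lemma 3 and assume $n\ge24\rho k$. Put
$$T=\lfloor n/(4\rho k)\rfloor\ge n/(8\rho k),\qquad h=\lceil140\rho L\rceil,$$
and let $F,\delta$ be given by that lemma. Choose independent uniformly random maps $\phi_1,\dots,\phi_T:[p]\to[k2^h]$. Column $x$ of $M$ is the stack of columns $\phi_1(x),\dots,\phi_T(x)$ of $F$.

Put $x\notin S$ in $\mathcal B(S)$ if $\phi_t(x)\in\phi_t(S)$ for at least $T/2$ values of $t$. Given the maps on $S$, these events are independent over $x$. Each has probability at most
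$$2^T2^{-hT/2}\le2^{-hT/4}\le e^{-3nL/k}\le(ep/k)^{-3}.$$

Let $z_t\in\mathcal N_k$ list the sums of $u$ over the fibers of $\phi_t$. Each $x\notin S\cup\mathcal B(S)$ lies in a fiber disjoint from $S$ for at least $T/2$ values of $t$. Hence
$$\sum_{x\notin S\cup\mathcal B(S)}u_x\le\frac2T\sum_t\|z_t\|_1\le2\Big(\frac{k2^h}T\sum_t\|z_t\|^2\Big)^{1/2}\le\frac{2^{1+h/2}}{\delta\sqrt T}\|Mu\|.$$
So Lemma 2 applies with $\omega=\exp(C_\varepsilon L^{1+\varepsilon})$.

*Case (ii).* Put $T=\lfloor n/(16k^2)\rfloor$, so that $kT\ge n/(32k)$. Let the vectors $g_{x,t}$ be independent and uniform on $[-1,1]^{2k}$. Column $x$ of $M$ lists the entries of $g_{x,t}g_{x,t}^\top$ for $t\le T$.

Let $\Pi_t$ project orthogonally onto the complement of the span of $\{g_{y,t}:y\in S\}$. It has rank $k$ almost surely. Set
$$f(x)=\sum_t\|\Pi_tg_{x,t}\|^2,\qquad\xi=e^{-192L}/18,\qquad\mathcal B(S)=\{x\notin S:f(x)\le\xi kT\}.$$
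Given the vectors indexed by $S$, membership in $\mathcal B(S)$ is independent over $x$. By Fact 1 it has probability at most $e^{-96LkT}\le(ep/k)^{-3}$.

Since $f$ is nonnegative and vanishes on $S$,
$$\xi kT\sum_{x\notin S\cup\mathcal B(S)}u_x\le\sum_xu_xf(x)=\sum_t\Big\langle\Pi_t,\sum_xu_xg_{x,t}g_{x,t}^\top\Big\rangle\le\sqrt{kT}\,\|Mu\|.$$
So Lemma 2 applies with $\omega=\sqrt{32}/\xi$. $\square$

**Lemma 1.** *Inequality (1) holds for every $A\in[0,1]^{n\times p}$ with $\gamma_k^+(A)>0$.*

*Proof.* Let $d(y,\lambda)=\sum_i(y_i\log(y_i/\lambda_i)-y_i+\lambda_i)$. With square roots taken entrywise,
$$\|\sqrt y-\sqrt\lambda\|^2\le d(y,\lambda)\le\sum_i(y_i-\lambda_i)^2/\lambda_i,$$
where terms with $y_i=\lambda_i=0$ are zero.

Write $\widehat\lambda,\lambda^\star$ for the fitted and true rates. Since $d(y,\widehat\lambda)\le d(y,\lambda^\star)$, the triangle inequality gives
$$\mathbb E\big\|\sqrt{\widehat\lambda}-\sqrt{\lambda^\star}\big\|^2\le4\,\mathbb E\,d(y,\lambda^\star)\le4n.$$
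All these rates are at most $\lambda_{\max}$, so $\mathbb E\|A(\widehat w-w^\star)\|^2\le16n\lambda_{\max}$. Finally, $\widehat w-w^\star\in\mathcal N_k$. $\square$

**Lemma 2 (A short list suffices).** *Let $n\ge24k$ and $\omega\ge1$. Let $M$ be a random matrix with $p$ columns, at most $n/4$ rows, and entries in $[-1,1]$. Suppose each $k$-set $S$ has a random set $\mathcal B(S)\subseteq S^c$ such that:*

- *any $k$ prescribed indices all lie in $\mathcal B(S)$ with probability at most $(ep/k)^{-3k}$;*
- *almost surely, every $u$ that is nonnegative outside $S$ satisfies $\sum_{x\notin S\cup\mathcal B(S)}u_x\le\omega\sqrt{k/n}\,\|Mu\|$.*

*Then some $A\in[\frac12,1]^{n\times p}$ has $\gamma_k^+(A)\ge e^{-CL}\omega^{-2}$.*

*Proof.* Since $\binom pk^2(ep/k)^{-3k}<1$, we can fix a realization in which $|\mathcal B(S)|<k$ for all $S$.

There are at most $(ep/k)^{3k}\le e^{3nL}$ coordinate subspaces of dimension at most $3k$. Apply Lemma 6 to them with $N=\lfloor n/8\rfloor$ and $H=e^{48L}$. This gives $G$, with at most $n/4$ rows and entries in $[-1,1]$, such that
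$$e^{-CL}\|z\|\le\|Gz\|/\sqrt n\le e^{CL}\|z\|\qquad\text{for all }3k\text{-sparse }z.$$

Let $u\in\mathcal N_k$, and let the $k$-set $S$ contain its negative coordinates. Let $W$ consist of $S$, $\mathcal B(S)$, and the $k$ largest remaining coordinates (all of them if fewer remain). Split the rest, in decreasing order, into blocks of size $k$. Each block has Euclidean norm at most $k^{-1/2}$ times the sum of the preceding $k$ entries. These norms therefore add up to at most $\tau:=\omega\|Mu\|/\sqrt n$. Consequently,
$$\|u\|\le\|u_W\|+\tau\le e^{CL}\big(\|Gu\|/\sqrt n+e^{CL}\tau\big)+\tau.$$

Let $B$ be the stack of $M$ and $G$. Then $\|u\|\le e^{CL}\omega\|Bu\|/\sqrt n$. Stack $B$, $-B$ and zero rows to get $B'$ with $n$ rows, and put $A=\frac34\mathbf 1_{n\times p}+\frac14B'$. The parallelogram law gives $\|Au\|^2\ge\|Bu\|^2/8$. $\square$

**Lemma 3.** *For $0<\varepsilon\le1$ there is an integer $\rho=\rho(\varepsilon)$ with the following property. For all integers $k,h\ge1$, some $F\in[-1,1]^{\rho k\times k2^h}$ satisfies $\|Fz\|\ge\delta\sqrt k\|z\|$ on $\mathcal N_k$, where $\delta=\exp(-C_\varepsilon h^{1+\varepsilon})$.*

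*Proof.* Let $r=\lceil3/\varepsilon\rceil$, and let $K\ge2$ be the least power of two with $K^r\ge2h$. Then $8\le K^r\le2^{r+1}h$. Take $J=2K^r$ and $|R|=\lceil k/J\rceil$.

Lemma 4 applies, and the support restriction in Definition 2 is vacuous. The resulting sketch has
$$|R|b_r\ge k2^{K^r}/(2K^r)\ge k2^{K^r/2}\ge k2^h$$
columns. Moreover,
$$\log\Lambda_r\le C_\varepsilon h^{1+2/r}\log^{r+1}(2h)\le C_\varepsilon h^{1+\varepsilon}.$$
Delete the surplus columns, pad to $\rho_rk$ rows, divide by $\Lambda_r$, and apply Lemma 8. $\square$

The next lemma is the main step.

**Lemma 4 (Recursion).** *There is an absolute integer $C_1$ with the following property. Let $r\ge0$ and $k\ge1$, and suppose*
$$b_rK^r\le2^J,\qquad|R|\,b_rK^r\le k2^J.$$
*Then there is a $(k,\Lambda_r)$-sketch on $R\times[b_r]$ with at most $\rho_rk$ rows, where*
$$\rho_r=C_1^{r+1},\qquad\log\Lambda_r=(C_1\log_2J)^{r+1}K^{r+2}.$$

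*Proof.* Write $b=b_r$ and $m=\lceil k/J\rceil$. If $k\le J$, then $m=1$. In that case we may assume $|R|=1$ and afterwards reuse the same columns in every group.

*Step 1: patterns.* A pattern is a pair $\pi=(U,S)$ with $U\subseteq R$, $|U|\le m$, $S\subseteq U\times[b]$ and $|S|\le k$. Let $V_\pi$ be the space of vectors supported on $U\times[b]$, and let $\mathcal C_\pi$ consist of those that are nonnegative outside $S$. Then $\dim V_\pi\le kb$.

If $k>J$, then $m\le2k/J$ and $|R|\le mJ2^J$, so there are at most $(eJ2^J)^m\le64^k$ sets $U$. Each $U$ admits at most $(eb)^k$ sets $S$. In either case there are at most $(200b)^k$ patterns.

For $r=0$ we have $b=2$. Apply Lemma 5 with the identity as the only test, $E_{\pi,1}=V_\pi$, $N=2k$ and $H=400$. This proves the base case.

*Step 2: the tests.* Let $r\ge1$, and write $\beta=b_{r-1}$, $\rho=\rho_{r-1}$ and $\Lambda=\Lambda_{r-1}$. Since $b=\beta^K$, each group is the leaf set of a complete $\beta$-ary tree of depth $K$. Identify each node with its set of leaves, and let $R_\ell$ be the set of all nodes at depth $\ell$.

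For a node $v$, let $u_v\in\mathbb R^b$ be the restriction of $u$ to $v$, padded with zeros within its group. Let $\sigma_v\in\mathbb R^\beta$ list the sums of $u$ over the children of $v$, and put $\sigma^\ell=(\sigma_v)_{v\in R_\ell}$.

By induction, we have two kinds of $(t,\Lambda)$-sketch, each with at most $\rho t$ rows:

- $M_t$ on a single group $[\beta]$, for $t\le J$;
- $M_{\ell,t}$ on $R_\ell\times[\beta]$, for $\ell<K$ and $t\ge k/K$.

The second kind exists because $|R_\ell|\beta K^{r-1}\le|R|bK^{r-1}\le t2^J$.

The first test outputs the sum of $u$ in each group. Then, for $\ell=0,\dots,K-1$ in turn, we perform the following tests in the order listed. Here $\mu_t$ is the moment map of Lemma 7, and $t_0=\lceil k/K\rceil$.

| Test | Output | Values of $t$ |
|---|---|---|
| $\mathrm I_{\ell,t}$ | $(\mu_t(u_v))_{v\in R_\ell}$ | $1,2,4,\dots,K$ |
| $\mathrm{II}_{\ell,t}$ | $(M_t\sigma_v)_{v\in R_\ell}$ | $1,2,4,\dots,J$ |
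| $\mathrm{III}_{\ell,t}$ | $M_{\ell,t}\sigma^\ell$ | $t_0,2t_0,4t_0,\dots,Kt_0$ |

Tests III are omitted when $k\le J$. There are $\nu\le7K\log_2J$ tests in all.

Put $\Theta=\Lambda b^K$. The first test and tests I and II act blockwise and have norm at most $\Theta^C$. The at most $mb$ nodes of $R_\ell$ below $U$ split into at most $Kb$ batches of size at most $\lceil t/J\rceil$. Thus $M_{\ell,t}$ has norm at most $\Lambda\sqrt{Kb}$ on vectors supported on those nodes. This gives condition (a) of Lemma 5 with $H=\Theta^C$.

*Step 3: what the tests control.* Fix $\pi$ and $u\in\mathcal C_\pi$. Let $k_v=|S\cap v|$, and let $d_v$ be the number of children of $v$ that meet $S$. Then $u_v\in\mathcal N_{k_v}$ and $\sigma_v\in\mathcal N_{d_v}$. Put
$$\kappa_\ell=\sum_{v\in R_\ell:\ d_v>J}d_v\le k.$$

Call a vector *negligible* if its norm is at most $\Theta^C$ times the largest norm of the outputs produced so far. Each claim below follows from those outputs in a bounded number of steps, so $C$ does not grow with the number of tests.

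**(F1)** After $\mathrm I_{\ell,t}$, the restriction of $u$ to the nodes $v\in R_\ell$ with $k_v\le t$ is negligible. To see this, apply Lemma 7 at each node and sum the squares.

**(F2)** After $\mathrm{II}_{\ell,t}$, the restriction of $\sigma^\ell$ to the nodes with $d_v\le t$ is negligible. This is the sketch property of $M_t$.

**(F3)** After $\mathrm{III}_{\ell,t}$ with $t\ge\kappa_\ell$, all of $\sigma^\ell$ is negligible. Indeed, write $\sigma^\ell=\sigma'+\sigma''$, where $\sigma'$ is the part on nodes with $d_v>J$. By (F2), $\sigma''$ is negligible. The vector $\sigma'$ lies in $\mathcal N_t$ and occupies at most $t/J$ groups. Hence
$$\|\sigma'\|\le\|M_{\ell,t}\sigma^\ell\|+\Lambda\sqrt{Kb}\,\|\sigma''\|.$$

If $k\le J$, then $\sigma'=0$. Otherwise the last test III has $t=Kt_0\ge\kappa_\ell$. So in both cases $\sigma^\ell$ is negligible at the end of round $\ell$. Since $\sigma^{K-1}=u$, condition (c) of Lemma 5 holds.

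*Step 4: two counts.* Call $v$ *heavy* if $k_v>K$, and *light* otherwise. Each of the $K$ internal levels has at most $k/K$ heavy nodes. Also $\sum_{v:d_v\ge1}(d_v-1)\le k$. Therefore
$$\sum_\ell\kappa_\ell\le\sum_{v\text{ heavy}}d_v\le2k.\tag{2}$$

For each heavy node, choose one *principal* child with the largest $k_v$. Call a node *free* if it is a root or a non-principal child of a heavy node.

Light free nodes are pairwise disjoint, since all their proper ancestors are heavy. From a heavy free node, follow principal children until reaching a heavy node with no heavy child. Distinct starting nodes give distinct, and hence disjoint, endpoints. So there are at most $k/K$ heavy free nodes, and
$$\sum_{v\text{ free}}\min(k_v,K)\le2k.\tag{3}$$

*Step 5: the subspaces.* For each test we give a subspace, depending only on $\pi$, whose distance from the output is negligible *before* that test.

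For the first test, take the coordinates in $U$. The distance is zero and the dimension is at most $k$.

For $\mathrm I_{\ell,t}$, allow arbitrary blocks at free nodes with $k_v>t/2$. Require the block at each principal child to be minus the sum of its siblings' blocks. Set all other blocks to zero. Compare the output with the element of this subspace that agrees with it on the arbitrary blocks. There are three kinds of discrepancy.

1. *Free nodes with $k_v\le t/2$.* For $t\ge2$, use (F1) for $\mathrm I_{\ell,t/2}$. For $t=1$ we have $u_v\ge0$, so $\|u_v\|$ is at most the sum of its entries. These sums are entries of the negligible vector $\sigma^{\ell-1}$, or of the first output if $\ell=0$.
2. *Children of light nodes.* Use (F1) for $\mathrm I_{\ell-1,K}$.
3. *Principal children.* By linearity of $\mu_t$, the discrepancy is the parent's moment vector minus the moment vectors of the siblings covered by case 1. The parent's vector is part of the output of $\mathrm I_{\ell-1,K}$.

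A free node contributes $2t+1$ dimensions for each dyadic $t\le K$ with $t<2k_v$, and hence at most $12\min(k_v,K)$ in all. By (3), tests I contribute at most $24k$.

For $\mathrm{II}_{\ell,t}$, allow arbitrary blocks at heavy nodes with $d_v>t/2$, and zero elsewhere. The blocks at light nodes are negligible by (F1). Those at the remaining heavy nodes, which exist only for $t\ge2$, are negligible by (F2) for $\mathrm{II}_{\ell,t/2}$. A heavy node contributes at most $4\rho d_v$ dimensions, so by (2) the total is at most $8\rho k$.

For $\mathrm{III}_{\ell,t}$, take the whole output space if $t=t_0$ or $t<2\kappa_\ell$. Otherwise take $\{0\}$, which is justified by (F3) for $\mathrm{III}_{\ell,t/2}$. These tests occur only when $k>J\ge K$, so they contribute at most
$$\rho\Big(Kt_0+4\sum_\ell\kappa_\ell\Big)\le10\rho k.$$

*Step 6: conclusion.* Condition (b) of Lemma 5 now holds with $N=(25+18\rho)k$ and $H=\Theta^C$, where we take $C$ large enough that $H\ge200b$. That lemma gives a $(k,\Lambda')$-sketch with at most $86\rho k$ rows and
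$$\log\Lambda'\le CK\log_2J\,(\log\Lambda_{r-1}+K^{r+1})\le2CK\log_2J\,\log\Lambda_{r-1}.$$
This $C$ does not depend on $C_1$ or $r$. A sufficiently large $C_1$ closes the induction. $\square$

**Lemma 5 (Tests can share rows).** *Let $T_1,\dots,T_\nu$ be linear maps on $\mathbb R^d$, let $H\ge2$, and let $N\ge1$ be an integer. Suppose there are at most $H^N$ patterns $\pi$. Each has a subspace $V_\pi$ of dimension at most $(H-1)N$, a subset $\mathcal C_\pi\subseteq V_\pi$, and subspaces $E_{\pi,i}$ with $\sum_i\dim E_{\pi,i}\le N$. Assume:*

*(a) $\|T_iu\|\le H\|u\|$ on $V_\pi$;*

*(b) $\operatorname{dist}(T_iu,E_{\pi,i})\le H\max_{j<i}\|T_ju\|$ on $\mathcal C_\pi$, where an empty maximum is zero;*

*(c) $\|u\|\le H\max_i\|T_iu\|$ on $\mathcal C_\pi$.*

*Then some $M$ with $2N$ rows satisfies $\|Mu\|\le H^{C\nu}\|u\|$ on every $V_\pi$ and $\|Mu\|\ge\|u\|$ on every $\mathcal C_\pi$.*

*Proof.* With $C_0$ from Lemma 6, put
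$$\eta=H^{-2C_0-1}/8,\qquad\Psi u=(\eta^iT_iu)_{i\le\nu},\qquad E_\pi=\bigoplus_iE_{\pi,i}.$$
For $u\in\mathcal C_\pi$, condition (b) gives
$$\operatorname{dist}(\Psi u,E_\pi)^2\le H^2\sum_j\|T_ju\|^2\sum_{i>j}\eta^{2i}\le4\eta^2H^2\|\Psi u\|^2.$$
So $\Psi u=z+z'$ with $z\in E_\pi$ and $\|z'\|\le\frac14H^{-2C_0}\|\Psi u\|$.

Apply Lemma 6 to the pairs $E_\pi\subseteq E_\pi+\Psi V_\pi$. Using (c) in the last step,
$$\frac{\|G\Psi u\|}{\sqrt N}\ge H^{-C_0}\|z\|-H^{C_0}\|z'\|\ge\tfrac12H^{-C_0}\|\Psi u\|\ge\tfrac12H^{-C_0-1}\eta^\nu\|u\|.$$
On $V_\pi$, condition (a) gives $\|G\Psi u\|/\sqrt N\le H^{C_0+1}\|u\|$. A scalar multiple of $G\Psi$ is the required matrix. $\square$

**Lemma 6.** *There is an absolute constant $C_0$ with the following property. Let $H\ge2$, and consider at most $H^N$ pairs of subspaces $E\subseteq V\subseteq\mathbb R^d$ with $\dim E\le N$ and $\dim V\le HN$. Then some $G\in[-1,1]^{2N\times d}$ satisfies $\|Gz\|\le H^{C_0}\sqrt N\|z\|$ on each $V$ and $\|Gz\|\ge H^{-C_0}\sqrt N\|z\|$ on each $E$.*

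*Proof.* Take independent uniform entries. For unit vectors $y,z$, Hoeffding's inequality gives $\Pr(y^\top Gz>t)\le e^{-t^2/2}$. Take a union bound over $\frac14$-nets, using at most $9^{(2+H)N}$ pairs $(y,z)$ for each $V$. With probability at least $3/4$, $G$ has norm at most $C\sqrt{HN}$ on every $V$.

For a unit vector $z$, Fact 1 gives $\Pr(\|Gz\|\le2\delta\sqrt N)\le(36\delta^2)^N$. The unit sphere of each $E$ has a $\delta/(C\sqrt H)$-net with at most $(3C\sqrt H/\delta)^N$ points. Hence all net points satisfy $\|Gz\|>2\delta\sqrt N$, except with probability $(108CH^{3/2}\delta)^N$. For $\delta=H^{-C_0}$ and large $C_0$, this is at most $1/4$.

On both events, approximation by net points gives $\|Gz\|\ge\delta\sqrt N$ on the unit sphere of every $E$. $\square$

**Lemma 7.** *For $u\in\mathbb R^b$, let $\mu_t(u)=\big(\sum_xu_x(x/b)^i\big)_{i=0}^{2t}$. If $u\in\mathcal N_t$, then $\|u\|_1\le3(2b)^{2t}\|\mu_t(u)\|$.*

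*Proof.* We use the classical certificate for cyclic polytopes, $f(\tau)=\prod_{x:u_x<0}(\tau-x/b)^2$. Its coefficients have $\ell_1$ norm at most $4^t$. It vanishes at the negative coordinates and is at least $b^{-2t}$ at the other grid points. So the positive mass of $u$ is at most $(2b)^{2t}\|\mu_t(u)\|$. The negative mass differs from the positive mass by the zeroth moment. $\square$

**Lemma 8 (Bounded entries).** *Let $M$ have $N$ rows and $\|M\|\le1$, and let $0<\delta\le1$. There is a matrix $F$ with $16N$ rows and entries in $[-1,1]$ such that $\|Fu\|\ge c\delta^3\sqrt N\|u\|$ whenever $\|Mu\|\ge\delta\|u\|$.*

*Proof.* Let $G$ be a $16N\times N$ standard Gaussian matrix. The standard singular value bounds give $\mathbb E\|G\|\le5\sqrt N$, and $\sigma_{\min}(G)\ge\sqrt N$ with probability at least $3/4$.

For $\tau\ge1$, clip the entries of $GM$ to $[-\tau,\tau]$, and write the result as $GM-\Phi(G)$. The map $\Phi$ is odd and Lipschitz. Almost everywhere, $\Phi'(G)G'=D\circ(G'M)$, where $\circ$ is the entrywise product and $D_{ij}=\mathbf 1\{|(GM)_{ij}|>\tau\}$.

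The rows of $G'M$ have covariance $M^\top M\preceq I$. Adding an independent centered Gaussian matrix therefore turns $G'M$ into a standard Gaussian matrix $G''$. Fact 2 and Jensen's inequality give
$$\mathbb E\|\Phi(G)\|\le\tfrac\pi2\mathbb E\|D\circ G''\|.$$

Since $D_{ij}\le(GM)_{ij}^2/\tau^2$, each row and column of $D$ has sum at most $\|G\|^2/\tau^2$. The sum of all entries is at most $N\|G\|^2/\tau^2$. Fact 3, applied conditionally on $G$, yields $\mathbb E\|\Phi(G)\|\le C\sqrt{N/\tau}$.

Take $\tau=C\delta^{-2}$ with $C$ large. Then some $G$ satisfies both $\sigma_{\min}(G)\ge\sqrt N$ and $\|\Phi(G)\|\le\delta\sqrt N/2$. Put $F=(GM-\Phi(G))/\tau$. $\square$

### C. Proofs of Corollaries 1 and 2

*Corollary 1.* The assumption on $n$ gives $L\le\max\{1,(\log\Gamma)^{1-\varepsilon}/C_\varepsilon\}$. Hence $C_\varepsilon L^{1+\varepsilon}\le\log\Gamma$, and Theorem 1(i) applies.

For the converse, $\gamma_k^+(A)>0$ forces $n\ge k$. If $L\ge100$, compare Lemma 1 with Theorem 2, taking $\lambda_{0,i}=s$ and $s$ large. This gives $\gamma_k^+(A)\le512e^{-L/4}$. Thus $L\le\max\{100,4\log(512\Gamma)\}$. $\square$

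*Corollary 2.* Take $A$ from Theorem 1(i), and put $\gamma=\gamma_k^+(A)$ and $D=\lceil2\sqrt{k/\gamma}\rceil$. Round the entries of $DA$ to the nearest integers to obtain $A'$.

Suppose $0\ne u\in\mathcal N_k$ satisfies $\sum_xu_x=0$ and $A'u=0$. Then $\|u\|_1\le2\sqrt k\|u\|$, so
$$D\sqrt{n\gamma}\,\|u\|\le\|(DA-A')u\|\le\tfrac12\sqrt n\,\|u\|_1\le\sqrt{nk}\,\|u\|.$$
This contradicts the choice of $D$. Hence the affine hull of any set of at most $k$ columns misses the convex hull of the other columns. By separation, every such set is the vertex set of a face. $\square$

### D. Proof of Theorem 2

Put $V=e^{L/4}$ and
$$\theta=\min\Big\{\frac sk,\ \max\Big(V,\sqrt{\underline\lambda V/k}\Big)\Big\}.$$
Choose $k-1$ disjoint blocks in $[p-1]$, each of size $b=\lfloor(p-1)/(k-1)\rfloor\ge p/(2k)$. Draw $X_j$ uniformly from block $j$, independently over $j$, and set
$$w^\star=\theta\sum_{j<k}e_{X_j}+(s-(k-1)\theta)e_p\in\mathcal G.$$

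We first bound the information in one count. Fix a row $i$, and write $\lambda=\lambda_i(w^\star)$ and $\bar\lambda=\mathbb E\lambda\ge\underline\lambda$. A row with $\bar\lambda=0$ carries no information. Otherwise, since $0\le a_{ij}\le1$,
$$\operatorname{Var}\lambda\le\theta^2\sum_j\mathbb Ea_{iX_j}\le\min(\theta\bar\lambda,k\theta^2)\le V\bar\lambda.$$
It follows that $\mathbb E(\sqrt\lambda-\sqrt{\bar\lambda})^2\le V$.

The integer $Z=\lfloor\sqrt\lambda\rfloor+1$ therefore has variance at most $2+2V\le4V$. Its entropy is at most
$$\tfrac12\log\big(2\pi e(4V+\tfrac1{12})\big)\le3+L/8.$$
Also,
$$\mathrm{KL}\big(\mathrm{Poisson}(\lambda)\,\|\,\mathrm{Poisson}(Z^2)\big)\le(Z^2-\lambda)^2/Z^2\le4,$$
so $I(\lambda;y_i\mid Z)\le4$. The counts are independent given $X$, and $L\ge100$. Hence
$$I(X;y)\le n(7+L/8)<nL/5.\tag{4}$$

Now suppose an estimator has average risk at most $(k-1)\theta^2/4$. Estimate $X_j$ by the position of its largest entry in block $j$. A mistake costs at least $\theta^2/2$ in squared error on that block, so the average probability of a mistake is at most $1/2$. Independence of the $X_j$ and Fano's inequality give
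$$I(X;y)\ge(k-1)\big(\tfrac12\log b-\log2\big)\ge\frac k2\cdot\frac25\log\frac{ep}k=\frac{nL}5,$$
where we used $\log(ep/k)=nL/k\ge100$. This contradicts (4).

Every estimator therefore has worst-case risk at least
$$\frac{(k-1)\theta^2}4\ge\frac{k\theta^2}8\ge\frac1{16}\min\Big\{\frac{s^2}k,\ (k+\underline\lambda)V\Big\}.\qquad\square$$
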